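# Tight Exponents for Repairing Strategy-proof Assignment Rules When Few Agents May Go Unassigned

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Parkes learn a strategy-proof assignment mechanism by fitting a rule that is feasible on a sample and then removing its remaining conflicts with a transform. For $n$ agents with $K$ types each, the transform costs a factor of about $K$, although there are $K^n$ type profiles. It may, however, leave every agent unassigned. We determine how much of this saving survives when a deterministic mechanism may leave at most $s$ agents unassigned at each profile. For fixed $n$ and uniformly distributed types, the optimal worst-case factor is, up to powers of $\log K$, equal to $K^n$ for $s=0$, to $K^{n-s+1}$ for $1\le s\le n-2$, and to $K$ for $s\ge n-1$. The lower bound holds against every transform, with or without money, and uses $O(n\log K)$ items. The same exponents govern the number of samples the two-step framework needs for inverse-polylogarithmic accuracy, even with only two hypotheses per agent.

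## 1 INTRODUCTION

An assignment rule gives agents no reason to lie if each agent chooses from a menu determined by the reports of the others. The difficulty lies in making these choices compatible. Narasimhan and Parkes [1] proposed to enforce compatibility only on a random sample, and to deal with the remaining conflicts through a transform based on work of Hashimoto [2]. With $n$ agents, $K$ types per agent, $N$ samples and hypothesis classes of Natarajan dimension $D$, their excess Hamming error under a uniform distribution is

$$\widetilde{\mathcal O}\left(\sqrt{\frac DN}+K\cdot\frac{nD}{N}\right).$$

The appeal of this bound is that it involves $K$ rather than $K^n$. But the transform works by cancelling assignments, and wherever the fitted rule has a conflict it cancels all of them. Many designers cannot accept this:

- **Placement.** A university must give a room to each admitted student, whatever preferences are submitted.
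- **Dispatch.** A platform can pass unserved requests to an outside provider, but its contract covers only $s$ requests at a time.

This leads us to ask:

*What does it cost to make a rule feasible if at most $s$ agents may ever be left unassigned?*

We show that the factor $K$ becomes $K^e$, where

$$e=e(n,s)=\begin{cases} n & s=0,\\ n-s+1 & 1\le s\le n-2,\\ 1 & s\ge n-1.\end{cases}\tag{1}$$

More precisely, fix $n$, let types be uniform, and consider a rule that has a conflict with probability $\epsilon$. A simple transform repairs it at Hamming cost at most $K^e\epsilon$ (Theorem 2). Our main result is that on suitable type spaces every repair by a deterministic mechanism can be forced to cost $\min\{1,K^e\epsilon\}/\mathrm{polylog}\,K$, for each $\epsilon\ge \mathrm{polylog}(K)/K^n$ (Theorem 4). The degree of the polylogarithm depends on $n$.

Thus the saving in [1] disappears when everyone must be served. In that case a bounded number of conflicting profiles can keep a rule bounded away from all strategy-proof mechanisms as $K$ grows (Theorem 9). Mild service guarantees are costly too. For $n\ge3$, promising to serve one agent leaves the exponent at $1$, and promising to serve two raises it to $3$.

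These bounds carry over to the two-step framework of [1]. With any transform of the fitted rule, it needs $K^e/\mathrm{polylog}\,K$ samples to guarantee an excess error of $1/\mathrm{polylog}\,K$, even when $D=1$ (Theorem 10).

### 1.1 RELATED WORK

Our starting point is the transform of [1, 2], whose analysis gives the upper bound for $s=n$. Later methods for learning menus also rely on an outside option. GemNet [3] restores compatibility by adjusting prices, which is always possible because a bidder can be priced out. MenuNet [4] always offers the outside option and allows some violation of capacities. We know of no earlier bound, upper or lower, on the cost of restoring feasibility with a cap on unassigned agents.

The closest negative result is due to Lundy and Fu [5]. They show that, for certain multi-dimensional problems whose constraints are not downward closed, a truthful mechanism on a finite type space need not extend to the convex hull. Extension is possible for single-dimensional types [6] and for downward-closed constraints. Their observation that extension can fail without downward closure anticipates the phenomenon studied here. Our result concerns the ordinary assignment constraint, excludes approximate agreement, and determines the exponent for every $s$. Conitzer et al. [7] prove tight bounds, linear in the type-space size, for a different repair: turning approximate Bayesian incentive compatibility into exact Bayesian incentive compatibility without losing welfare.

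Our proof uses weak monotonicity [8], types that resemble Maskin's monotonic transformations [9], and Reed–Solomon codes [10].

**Organization.** Section 2 gives the model and Section 3 the upper bound. Section 4 constructs the hard rules, which Section 5 analyzes. Section 6 derives the consequences for complete assignment and for learning.

## 2 PROBLEM SETTING

There are $n\ge2$ agents and $m\ge n$ items. Each agent receives an item or the null outcome $\phi$. An assignment is *feasible* if no item is given out twice.

Agent $i$ has a set $\Theta_i$ of at most $K$ types, and $\Theta=\prod_i\Theta_i$. Type $\theta_i$ has value $v_i(\theta_i,o)\ge0$ for item $o$ and value $0$ for $\phi$. With money, utility is value minus payment. Without money, only the ordering induced by the values matters.

A rule $f:\Theta\to[m]^n$ is *agent-independent* if each agent $i$ receives her best item at prices that depend only on $\theta_{-i}$. Without money, this means her favorite item in a nonempty menu that depends only on $\theta_{-i}$. A rule given by menus is agent-independent in both settings, since we can charge zero on the menu and a prohibitive price elsewhere. As in [1], these rules assign every agent but may be infeasible.

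Profiles are drawn from a distribution with mass function $\mu$. Let $B(f)$ be the set of profiles where $f$ is infeasible, and put

$$\epsilon(f)=\mu(B(f)),\qquad d(f,h)=\frac1n\sum_{i=1}^n\mathbf P_{\theta\sim\mu}\big(f_i(\theta)\ne h_i(\theta)\big).$$

Let $\mathcal M_s$ be the set of outcome rules of deterministic strategy-proof mechanisms that, at every profile, are feasible and give $\phi$ to at most $s$ agents. Write $d(f,\mathcal M_s)=\min_{h\in\mathcal M_s}d(f,h)$. Throughout, $e$ is given by (1) and $r=n-e$.

We use the smoothness condition of [1], which the uniform distribution satisfies with $\alpha=1$.

**Assumption A.** If $\theta$ and $\theta'$ differ in one coordinate, then $\mu(\theta')\le\alpha\mu(\theta)$.

The lower bound needs only the following standard consequence of strategy-proofness.

**Lemma 1 (weak monotonicity).** *Let $h$ be strategy-proof, with or without money. Suppose $h_i(\theta_i,\theta_{-i})=o$ and $h_i(\theta_i',\theta_{-i})=o'$, and let $\Delta=v_i(\theta_i',\cdot)-v_i(\theta_i,\cdot)$. Then $\Delta(o')\ge\Delta(o)$. In particular, if $o=\phi$ and $\theta_i'$ values every item strictly less than $\theta_i$ does, then $o'=\phi$.*

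*Proof.* Add the two incentive constraints between $\theta_i$ and $\theta_i'$. Any payments cancel. For the last claim, use $\Delta(\phi)=0$. □

## 3 A TRANSFORM WITH LIMITED CANCELLATION

Let $f$ be agent-independent, and suppose first that $s\le n-2$. Call $(\theta_1,\dots,\theta_s)$ *unsafe* if it extends to a profile in $B(f)$. For $s=0$, the empty tuple is unsafe exactly when $B(f)\neq\varnothing$. Define

$$\mathbb T^s_i[f](\theta)=\begin{cases}\phi & \text{if } i\le s \text{ and some report of } i \text{ makes } (\theta_1,\dots,\theta_s)\text{ unsafe},\\ \text{item } i & \text{if } i>s\text{ and }(\theta_1,\dots,\theta_s)\text{ is unsafe},\\ f_i(\theta)&\text{otherwise.}\end{cases}$$

For $s\ge n-1$ we use the transform of [1, 2] and exempt agent $n$. That is, agent $i<n$ gets $\phi$ if $(\theta_i',\theta_{-i})\in B(f)$ for some $\theta_i'$, and all other outcomes follow $f$. In both cases, an agent whose outcome is overridden pays nothing.

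**Theorem 2.** *For every agent-independent $f$ we have $\mathbb T^s[f]\in\mathcal M_s$. Under Assumption A,*

$$d(f,\mathbb T^s[f])\le(\alpha K)^e\,\epsilon(f).$$

*Proof.* Whether and how an agent's outcome is overridden does not depend on her report. Hence the mechanism is strategy-proof.

Let $s\le n-2$. If $(\theta_1,\dots,\theta_s)$ is unsafe, the first $s$ agents get $\phi$ and the others get distinct items. Otherwise $f(\theta)$ is feasible, and the transform only cancels agents among the first $s$. For $s\ge n-1$, agent $n$ is always served, and on $B(f)$ nobody else is. So $\mathbb T^s[f]\in\mathcal M_s$.

For each agent there is a fixed set of at most $e$ coordinates such that her outcome is overridden only at profiles obtained from $B(f)$ by changing those coordinates. Each $\theta\in B(f)$ yields at most $K^e$ such profiles, each of mass at most $\alpha^e\mu(\theta)$. Sum over $B(f)$ and average over agents. □

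This transform may look wasteful, since one conflict makes it discard $f$ for all reports of $n-s$ agents. We now show that its exponent cannot be improved.

## 4 A HARD FAMILY OF RULES

The idea is to make every repair spread. We begin with a few profiles at which all agents demand the same item. A mechanism must refuse at least $n-1$ of them. If it cannot cancel them all, some agent $i$ gets a substitute $z$. Strategy-proofness then forces it to give $z$ to a large group of other types of $i$, which we call testers.

When $i$ reports such a tester, our rule offers $z$ to each of the other agents. They demand it at different profiles, so the rule has no new conflict. The mechanism, however, must refuse all these demands, and the argument repeats with one agent fewer. Each round multiplies the number of affected profiles by nearly $K$.

**Parameters.** Take integers $a\ge0$ and $b\ge1$, and put

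$$w=a+b,\qquad k=2^b,\qquad m=n(4w+3)+1,\qquad L=4nmb^n.$$

We require

$$k\ge nL^n\qquad\text{and}\qquad K\ge2^{w+1}.\tag{2}$$

In particular, $b\ge n$. Let $C\subseteq(\{0,1\}^a)^n$ be a nonempty code in which no two distinct words agree in $r$ coordinates. For $r=0$ this means $|C|=1$.

**Items.** There is one item $y_0$, and there are disjoint *territories* $P_1,\dots,P_n$. Territory $P_i$ consists of three *guards*, together with two *literals* of kind $(p,\sigma)$ for each position $p\in[w]$ and bit $\sigma$. Items in $P_i$ are *own* items for agent $i$. All other items are *foreign* to her.

**A tree of substitutions.** Each node $\nu$ of the following tree has a *target* item $y(\nu)$, a set $J(\nu)$ of remaining agents, and a guard $\gamma_j(\nu)\in P_j$ for each $j\in[n]$. The root has depth $0$, target $y_0$, remaining set $[n]$ and arbitrary guards. A node $\pi$ of depth less than $e$ has one child $\nu$ for each choice of:

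- an *owner* $i\in J(\pi)$, which sets $J(\nu)=J(\pi)\setminus\{i\}$;
- a target $y(\nu)\ne y(\pi)$;
- a *mode*, which is 1 or 2 if $y(\nu)\in P_i$, and is 3 otherwise;
- for each $j\in J(\nu)$, a position $p_j(\nu)\in\{a+1,\dots,w\}$ not used for $j$ by an ancestor of $\nu$.

We let $\gamma_j(\nu)$ be the first guard in $P_j$ different from $\gamma_j(\pi)$ and $y(\pi)$. Thus siblings have the same guards. Each node has at most $L/2$ children, so there are fewer than $k$ non-root nodes. By the *path* of $\nu$ we mean the non-root nodes on the way from the root to $\nu$, including $\nu$ itself if it is not the root.

**Types.** Agent $i$ has three kinds of types.

- There is a *base type* for each $x\in\{0,1\}^w$. Its first $a$ bits are its *cluster*. Its last $b$ bits, read as an integer, are its *height* $\mathrm{ht}(x)\in\{0,\dots,k-1\}$. It *satisfies* a literal of kind $(p,\sigma)$ if $x_p=\sigma$.
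- For each node $\nu$ owned by $i$, there are $q=\lfloor K/(2k)\rfloor\ge K/(4k)$ *testers of $\nu$*. Their depth is that of $\nu$.
- The rest of her $K$ types are *low*. By (2), there are at least $q$ of these.

The value of an item is the sum of an offset, a level and a perturbation in $(0,1)$. Perturbations are arbitrary, except that they differ across items for each type. In the table, $\pi$ is the parent of $\nu$.

| Type | Offset | Levels |
|---|---|---|
| base $x$ | $30(1+\mathrm{ht}(x))$ | satisfied own literals 20, foreign items 10, other own items 0 |
| low | $0$ | default |
| tester of $\nu$, mode 1 | $30(k+1)$ | $y(\nu)$ has 200, otherwise default |
| tester of $\nu$, mode 2 | $30(k+1)$ | $y(\pi)$ has 105, $y(\nu)$ has 100, otherwise default |
| tester of $\nu$, mode 3 | $30(k+1)$ | $\gamma_i(\nu)$ has 105, $y(\nu)$ has 100, otherwise default |

The default level is $5$ for own items and $0$ for foreign items. A base type values every item strictly more than any low type or any base type of smaller height does. Neither the items nor the types depend on $C$.

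**Menus.** For $c\in C$ and $j\in J(\nu)$ we define two subcubes of base types, $Q_j(\nu,c)$ and $R_j(\nu,c)$. At the root, both consist of all base types with cluster $c_j$. For a child $\nu$ of $\pi$,

$$Q_j(\nu,c)=\{x\in Q_j(\pi,c):x_{p_j(\nu)}=0\},\qquad R_j(\nu,c)=\{x\in Q_j(\pi,c):x_{p_j(\nu)}=1\}.$$

We call the members of $R_j(\nu,c)$ *probes*.

If $y(\nu)\in P_j$, let $M_j(\nu,c)=\{y(\nu)\}$. Otherwise, let $M_j(\nu,c)$ consist of $y(\nu)$, the guard $\gamma_j(\nu)$, and all literals in $P_j$ that no probe satisfies, except that the parent's target is omitted. These menus have two properties.

- **(M1)** The menu lies in $P_j\cup\{y(\nu)\}$ and contains an own item. It does not contain the parent's target.
- **(M2)** Every probe chooses $y(\nu)$. A base type that chooses a foreign item is a probe.

Both are clear when $y(\nu)\in P_j$, and (M1) is immediate in general. For (M2) with a foreign target, a probe gives level $10$ to $y(\nu)$ and level $0$ to the rest of the menu. Any other base type violates a fixed bit of $R_j(\nu,c)$. At least one of the two corresponding literals is on the menu, and it has level $20$.

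**The rule.** Call every pair $(\text{root},c)$ *live*. If $\nu$ has parent $\pi$ and owner $i$, call $(\nu,c)$ live if $(\pi,c)$ is live and no tester of $\nu$ chooses $y(\nu)$ from $M_i(\pi,c)$.

Agent $j$ is *active at $\theta_{-j}$ with pair $(\nu,c)$* if:

1. the pair is live, $\nu$ has depth at most $e-1$, and $j\in J(\nu)$;
2. the owner of each node on the path of $\nu$ reports a tester of that node;
3. each $i\in J(\nu)\setminus\{j\}$ reports a type in $Q_i(\nu,c)$.

The pair is unique. Indeed, $\nu$ is the node of the deepest tester in $\theta_{-j}$, or the root if there is none. The clusters of the $|J(\nu)|-1\ge r$ agents in condition 3 then determine $c$.

The rule $f$ gives an active agent her favorite item in $M_j(\nu,c)$. It gives an inactive agent $j$ the first item of $P_j$ that no active agent chooses at any profile of the form $(\theta_j',\theta_{-j})$.

**Lemma 3.** *The rule $f$ is well defined and agent-independent.*

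*Proof.* Each agent's menu depends only on the other reports, so we need only show that an item is left for an inactive agent $j$. Fix $\theta_{-j}$ and $i\ne j$. We claim that, as $j$'s report varies, $i$ chooses at most one distinct foreign item while active. This suffices because $|P_j|\ge n$.

Every menu contains an own item. Hence a low type never chooses a foreign item, and a tester can choose only a foreign item of level at least $100$. Each tester has at most one such item.

Suppose $\theta_i$ is a base type that chooses a foreign item while active with pair $(\nu,c)$. That item is $y(\nu)$, and $\theta_i\in R_i(\nu,c)$ by (M2). If $j$ owned $\nu$, with parent $\pi$, then every $i'\in J(\nu)$ would report a type in $Q_{i'}(\pi,c)$. This would make $j$ active with pair $(\pi,c)$. So $j$ does not own $\nu$. It follows that $\nu$ is the node of the deepest tester in $\theta_{-j}$, or the root if there is none. Thus $y(\nu)$ does not depend on $j$'s report. □

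## 5 LOWER BOUND

**Theorem 4.** *Fix $n\ge2$ and $0\le s\le n$. For every sufficiently large $K$ there are a number $\lambda=\Theta_n\big((\log K)^{2n(n+1)}\big)$ and a market with at most $4n\log_2K$ items, in which each agent has $K$ types with distinct strict rankings, such that the following hold both with and without money.*

*(a) Under the uniform distribution, for every $\epsilon\ge\lambda/K^n$ there is an agent-independent rule $f$ with $\epsilon(f)\le\epsilon$ and*

$$d(f,\mathcal M_s)\ge\frac{\min\{1,K^e\epsilon\}}{\lambda}.$$

*(b) For every $\alpha\ge1$ there are a product distribution satisfying Assumption A and an agent-independent rule $f$ with $\epsilon(f)>0$ and $d(f,\mathcal M_s)\ge(\alpha K)^e\epsilon(f)/\lambda$.*

Part (a) matches Theorem 2 up to the factor $\lambda$ over nearly the whole range of $\epsilon$, since a single profile already has mass $K^{-n}$. Part (b) shows that the power of $\alpha$ is also correct. Both parts bound the distance to the nearest mechanism, so they apply to transforms with unlimited computation. By averaging, they also apply to probability distributions over $\mathcal M_s$.

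### 5.1 PROOF

Let $f$ be the rule of Section 4, for any parameters satisfying (2), and fix $h\in\mathcal M_s$. The argument has four parts.

- *Locating the conflicts (Lemma 5).* The rule is infeasible only at the initial profiles.
- *Detecting a substitute (Lemma 6).* If $h$ gives a probe the wrong item, it also departs from $f$ on a whole group of testers.
- *Spreading the change (Lemma 7).* Each codeword leads to a disagreement at which $e$ agents have non-base types.
- *Counting (Lemma 8).* There are many such disagreements.

**Lemma 5.** *The set $B(f)$ consists exactly of the $|C|k^n$ profiles of base types whose clusters form a word of $C$.*

*Proof.* At such a profile every agent is active at the root and is a probe. So all agents choose $y_0$.

Conversely, suppose that distinct agents $i$ and $j$ receive the same item $o$ at $\theta$. By construction, an inactive agent collides with no one. So $j$ is active with some pair $(\nu,c)$, and $i$ is active with some pair $(\nu',c')$. Neither has a low type, since that would make the other inactive. Territories are disjoint, so $o$ is foreign to at least one of them.

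*Case 1: both have base types.* They see the same testers, so $\nu=\nu'$. Say $o$ is foreign to $j$. Then $\theta_j\in R_j(\nu,c)$ by (M2), while $\theta_j\in Q_j(\nu,c')$ because $i$ is active. Unless $\nu$ is the root, these conditions disagree on bit $p_j(\nu)$. So $\nu$ is the root, and $\theta$ is a profile of base types with clusters $c$.

*Case 2: one of them, say $i$, is a tester, and the other has a base type.* The testers in $\theta$ are those on the path of $\nu$. Those in $\theta_{-i}$ also have consecutive depths starting from $1$. Hence $i$ owns $\nu$, and $\nu'$ is its parent $\pi$. The agents in $J(\nu)\setminus\{j\}$ number at least $r$, and their clusters agree with both $c$ and $c'$. So $c=c'$.

Since $(\nu,c)$ is live, $i$'s choice satisfies $o\ne y(\nu)$. By (M1), $j$'s choice satisfies $o\ne y(\pi)$. Applying (M1) to both menus gives $o\in P_i\cap P_j$, a contradiction.

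*Case 3: both are testers.* The testers in $\theta_{-i}$ have depths $1,\dots,t$, each occurring once, and the same holds in $\theta_{-j}$ with the same $t$. So $\theta_i$ and $\theta_j$ have equal depth. If this depth were less than $t$, the deepest tester would be shared. We would then have $\nu=\nu'$, and $i$ and $j$ would own the same node on its path. Therefore $\theta_i$ is a tester of $\nu$, $\theta_j$ is a tester of $\nu'$, and these nodes have a common parent $\pi$.

Agent $i$ chooses from $M_i(\nu',c')$. In mode 1 she prefers every own item to every foreign item. In mode 2 the only foreign item she could choose is $y(\pi)$, which (M1) excludes. In mode 3, if the menu has a foreign item, then it also has her favorite item $\gamma_i(\nu)=\gamma_i(\nu')$. So $o\in P_i$. By symmetry $o\in P_j$, a contradiction. □

**Lemma 6.** *Let $i$ be active at $\theta_{-i}$ with pair $(\pi,c)$. Suppose $h_i(x,\theta_{-i})$ is an item other than $y(\pi)$ for some $x\in R_i(\pi,c)$. Then there are an item $z'\ne y(\pi)$ and an admissible mode such that, for every child $\nu$ of $\pi$ with owner $i$, target $z'$ and that mode, the pair $(\nu,c)$ is live and*

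$$h_i(\tau,\theta_{-i})=z'\quad\text{for every tester $\tau$ of $\nu$.}$$

Such children exist, because $b\ge n$ leaves unused positions.

*Proof.* Let $z=h_i(x,\theta_{-i})$ and $M=M_i(\pi,c)$. We use Lemma 1. Perturbations affect each value of $\Delta$ by less than $1$, so a difference of $2$ between level increases decides a comparison of items. In each application below the offset does not fall, and the item already received gains at least $90$ levels. This excludes $\phi$.

*Case 1: $z\in P_i\setminus M$.* Take $z'=z$ and mode 1. The pair is live since $z\notin M$. In passing from $x$ to a tester, $z$ gains at least $180$ levels, and every other item gains at most $5$. So the tester receives $z$.

*Case 2: $z\in P_i\cap M$.* Here $M\ne\{y(\pi)\}$. Thus $y(\pi)$ is foreign, and $x$ gives $z$ level $0$. Take $z'=z$ and mode 2. The pair is live since the testers choose $y(\pi)$ from $M$. Item $z$ gains $100$ levels, $y(\pi)$ gains $95$, and all others gain at most $5$. So every tester receives $z$.

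*Case 3: $z\notin P_i$.* By (M1), $z\notin M$. Hence the children with owner $i$, target $z$ and mode 3 form live pairs with $c$. Let $\gamma\in P_i$ be the guard common to all children of $\pi$. In passing from $x$ to a tester of one of these mode 3 children, $z$ gains $90$ levels, $\gamma$ gains $105$, and all others gain at most $5$. Each such tester therefore receives $z$ or $\gamma$. If all receive $z$, we are done.

Otherwise one of them, $\tau$, receives $\gamma$. The only guard that $M$ can contain is $\gamma_i(\pi)$ or $y(\pi)$, and $\gamma$ differs from both. Take $z'=\gamma$ and mode 1, which gives live pairs. In passing from $\tau$ to a mode 1 tester, $\gamma$ gains $95$ levels and no other item gains any. So all these testers receive $\gamma$. □

**Lemma 7.** *Choose as representatives one tester of each non-root node and one low type of each agent. For every $c\in C$ there is a profile at which $h\ne f$, exactly $e$ agents report representatives, and each of the other $r$ agents $j$ reports a base type with cluster $c_j$.*

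*Proof.* Fix $c$. The *box* of a node $\nu$ consists of the profiles in which the owners along its path report the representatives of their nodes, and each $j\in J(\nu)$ reports a type in $Q_j(\nu,c)$. If $(\nu,c)$ is live and $\nu$ has depth at most $e-1$, then each $j\in J(\nu)$ is active with this pair throughout the box.

Call $j\in J(\nu)$ *displaced* at a profile $\theta$ in the box if there is a *witness* $x\in R_j(\nu,c)$ with

$$h_j(x,\theta_{-j})\ne y(\nu),\qquad\text{and either } x=\theta_j \text{ or } \mathrm{ht}(x)>\mathrm{ht}(\theta_j).$$

**Claim.** For each $t=0,\dots,e-1$ there is a node $\nu$ of depth $t$, with $(\nu,c)$ live, whose box contains at least $k^{n-t}/L^t$ profiles at which at least $\min\{n-t,n-1\}$ agents are displaced.

For $t=0$, the box has $k^n$ profiles, all made of probes. At each of them, $h$ gives $y_0$ to at most one agent. The others are displaced, with their own types as witnesses.

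Suppose the claim holds at some $t\le e-2$, with node $\pi$ and set of profiles $V$. Since $e\ge2$, equation (1) gives $n-1>s$ and $n-t\ge r+2>s$. So at each $\theta\in V$ some displaced agent $i$ has $h_i(\theta)\ne\phi$. Her witness also receives an item: either it equals $\theta_i$, or it has greater height and Lemma 1 applies.

Lemma 6 now associates with $\theta$ a triple $(i,z',\text{mode})$. There are at most $2nm$ triples. Keep the profiles associated with the most frequent one, and delete their $i$th coordinate. This gives a set $W$ of partial profiles with

$$|W|\ge\frac{|V|}{2nmk}\ge\frac{k^{n-t-1}}{2nmL^t}.$$

The conclusion of Lemma 6 holds for this triple at every member of $W$.

For each $j\in J(\pi)\setminus\{i\}$, group the members of $W$ that agree outside coordinate $j$. In each group, mark the member whose $j$th type is highest. In total we mark at most $nk^{n-t-2}$ members. This is at most $|W|/2$, since (2) gives $k\ge4n^2mL^t$.

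Let $\theta_{-i}$ be an unmarked member. For each $j\in J(\pi)\setminus\{i\}$, we can replace $\theta_j$ by a higher type $x^j$ and remain in $W$. Some position $p_j>a$ is then $0$ in $\theta_j$ and $1$ in $x^j$. This position has not been used for $j$ on the path of $\pi$, because $x^j\in Q_j(\pi,c)$ is zero at all used positions. One vector $(p_j)_j$ serves at least

$$\frac{|W|}{2b^n}\ge\frac{k^{n-t-1}}{L^{t+1}}$$

unmarked members. Let $\nu$ be the child of $\pi$ given by the triple and this vector. The pair $(\nu,c)$ is live by Lemma 6.

Complete each of these members by letting $i$ report the representative of $\nu$. The resulting profile $\theta$ lies in the box of $\nu$, and $x^j\in R_j(\nu,c)$ for each $j\in J(\nu)$. Deleting coordinate $i$ from $(x^j,\theta_{-j})$ gives a member of $W$. Hence $h_i(x^j,\theta_{-j})=z'=y(\nu)$, and feasibility of $h$ gives $h_j(x^j,\theta_{-j})\ne y(\nu)$. So all $n-t-1$ agents in $J(\nu)$ are displaced at $\theta$. This proves the claim.

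Apply the claim with $t=e-1$, and take a profile $\theta$ with a displaced agent $i$. If her witness receives $\phi$, then so does her low representative, by Lemma 1, whereas $f$ assigns it an item. Otherwise Lemma 6 gives a child $\nu$ whose representative receives $y(\nu)$ from $h$. By liveness, it does not receive $y(\nu)$ from $f$. In either case, replacing $\theta_i$ by that representative gives the required profile. □

**Lemma 8.** *The rules $h$ and $f$ differ on at least $|C|\,(K/(4k))^e$ profiles that contain exactly $e$ non-base types.*

*Proof.* Let $E$ be the set of profiles with exactly $e$ non-base types at which the rules differ. Choose all representatives independently and uniformly. Call a member of $E$ *selected* if all its non-base types are representatives. Each member is selected with probability at most $q^{-e}$.

For every choice of representatives, Lemma 7 gives a selected member for each codeword. These members are distinct, because $r$ coordinates determine a codeword. Taking expectations gives $|E|q^{-e}\ge|C|$. □

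Under the uniform distribution, Lemmas 5 and 8 yield

$$\epsilon(f)=\frac{|C|k^n}{K^n},\qquad d(f,\mathcal M_s)\ge\frac{|C|}{nK^n}\left(\frac K{4k}\right)^e.\tag{3}$$

It remains to choose the parameters. Let

$$w=\lfloor\log_2K\rfloor-1,\qquad b=\lceil(n+1)\log_2m\rceil,\qquad a=w-b,\qquad\lambda=2n(4k)^{2n},$$

where $m=n(4w+3)+1\le4n\log_2K$. Then $m^{n+1}\le k\le2m^{n+1}$, so $\lambda$ has the stated order. For large $K$, condition (2) holds and $2^a\ge K/(4k)\ge n$.

Every type has at least $2w$ items on a common level, and $(2w)!\ge K$ for large $K$. We can therefore choose the perturbations one type at a time so that each agent's $K$ rankings are distinct.

Identify $\{0,1\}^a$ with the field of order $2^a$. Evaluate all polynomials of degree less than $r$ at $n$ distinct points, taking only the zero polynomial when $r=0$. This gives $2^{ar}$ words, no two of which agree in $r$ coordinates. For part (a), let $C$ consist of

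$$\min\left\{\left\lfloor\epsilon K^n/k^n\right\rfloor,\ 2^{ar}\right\}\ge1$$

of them. By (3), $\epsilon(f)\le\epsilon$. If the first term attains the minimum, the distance is at least $K^e\epsilon/(2nk^n(4k)^e)\ge K^e\epsilon/\lambda$. If the second does, the distance is at least $(4k)^{-n}/n\ge1/\lambda$.

For part (b), take any nonempty set of these words. Draw types independently, giving each non-base type $\alpha$ times the mass of a base type. Assumption A holds. Each profile counted in Lemma 8 has $\alpha^e$ times the mass of a profile in $B(f)$, so

$$\frac{d(f,\mathcal M_s)}{\epsilon(f)}\ge\frac{(\alpha K)^e}{nk^n(4k)^e}\ge\frac{(\alpha K)^e}{\lambda}.$$

Theorem 4 follows. □

## 6 APPLICATIONS

### 6.1 RULES WITH BOUNDEDLY MANY CONFLICTS

When $e=n$, the code has one word and the logarithmic factors can be removed.

**Theorem 9.** *Let $n\ge2$ and $s=0$, or let $n\ge3$ and $s=1$. There is a constant $A_n$ such that, for every $K\ge A_n$, some market with at most $A_n$ items and $K$ uniformly distributed types per agent has an agent-independent rule $f$ with*

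$$|B(f)|\le A_n\qquad\text{and}\qquad d(f,\mathcal M_s)\ge1/A_n.$$

*This holds with and without money. Here different types may share a ranking.*

*Proof.* Take $a=0$ and $|C|=1$. Choose $b$, depending only on $n$, so that $2^b\ge nL^n$. This is possible because $L$ is polynomial in $b$. For every $K\ge2k$, equation (3) gives $|B(f)|=k^n$ and $d(f,\mathcal M_s)\ge(4k)^{-n}/n$. □

With unrestricted cancellation, Theorem 2 repairs the same rule at cost $O_n(K^{-(n-1)})$.

### 6.2 SAMPLE COMPLEXITY OF THE TWO-STEP FRAMEWORK

In the framework of [1], the designer has a class $\mathcal F=\prod_i\mathcal F_i$ of agent-independent rules, where each $\mathcal F_i$ has Natarajan dimension at most $D$. The subclass $\mathcal F_{\rm SP}$ of everywhere-feasible rules is assumed nonempty. The data are $N$ independent profiles, labeled by a feasible target rule $g$ that assigns every agent.

Step I returns a rule $\widehat f$ of least empirical Hamming error among the rules in $\mathcal F$ that are feasible on the sample. Step II outputs $\mathbb T[\widehat f]$. The *excess error* is

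$$d(\mathbb T[\widehat f],g)-\min_{f\in\mathcal F_{\rm SP}}d(f,g).$$

An *$s$-transform* is any map $\mathbb T$ from agent-independent rules to $\mathcal M_s$. It may depend on the market and the distribution, and it may inspect its input at every profile. As in [1], the fitted rule is its only input from the learning problem.

**Theorem 10.** *The following hold with and without money.*

*(a) Under Assumption A, with probability at least $1-\delta$ the transform $\mathbb T^s$ has excess error*

$$\widetilde{\mathcal O}\left(\sqrt{\frac DN}+(\alpha K)^e\,\frac{nD}{N}\right),$$

*where logarithms of $n,m,N,D$ and $1/\delta$ are suppressed.*

*(b) Fix $n$ and $s$, let $K$ be sufficiently large, and take the market of Theorem 4 with the uniform distribution. For every $s$-transform there are a target $g$ and a class $\mathcal F$ with two functions per agent and $\mathcal F_{\rm SP}\ne\varnothing$ such that, whenever*

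$$\lambda^3\le N\le\frac{K^e}{4\lambda},$$

*the excess error is at least $1/(16\lambda)$ with probability at least $1/2$.*

*Proof.* (a) Lemmas 3 and 4 of [1], with a union bound, show that with probability at least $1-\delta$,

$$d(\widehat f,g)\le\min_{f\in\mathcal F_{\rm SP}}d(f,g)+\mathcal O\left(\sqrt{\frac{D\ln m+\ln(2n/\delta)}N}\right)$$

and

$$\epsilon(\widehat f)=\mathcal O\left(\frac{nD\ln(mnD)\ln N+\ln(2/\delta)}N\right).$$

Apply Theorem 2 and the triangle inequality.

(b) Theorem 4 gives a rule $f$ with $\epsilon(f)\le\lambda/K^e$ such that $h=\mathbb T[f]$ satisfies $d(f,h)\ge1/\lambda$. We construct a feasible competitor that fits the target almost as well as $f$ does.

For each $i$, choose distinct items $u_i,u_i'\in P_i$, each of which $f_i$ returns with probability at most $1/2$. The constant rules $u$ and $u'$ are feasible and agent-independent. Where $h_i\ne f_i$, the outcome $h_i$ equals at most one of $u_i$ and $u_i'$. Therefore

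$$d(h,u)+d(h,u')\ge d(f,u)+d(f,u')-d(f,h).$$

After exchanging $u$ and $u'$ if necessary, we have $d(h,u)\ge d(f,u)-d(f,h)/2$. Put $\mathcal F_i=\{f_i,u_i\}$, so that $u\in\mathcal F_{\rm SP}$.

Let $\beta=1/(16\lambda)$. Independently at each profile, let $g$ equal $f$ with probability $1/2+\beta$, and equal $u$ otherwise. Consider

$$X_0=d(h,g)-d(u,g),\qquad X_i=\mathbf P(u_i\ne g_i)-\mathbf P(f_i\ne g_i)\quad(i\in[n]).$$

Their expectations over the choice of $g$ satisfy

$$\begin{aligned}\mathbf EX_0&=(\tfrac12+\beta)\,d(h,f)+(\tfrac12-\beta)\,d(h,u)-(\tfrac12+\beta)\,d(f,u)\ \ge\ \tfrac14d(f,h)-2\beta\ \ge\ 2\beta,\\ \mathbf EX_i&=2\beta\,\mathbf P(f_i\ne u_i)\ \ge\ \beta.\end{aligned}$$

Each of these variables is an average of $K^n$ independent terms in $[-1,1]$. For large $K$, Hoeffding's inequality [11] gives a choice of $g$ for which all are within $\beta/4$ of their means. Fix that choice, and reset $g=u$ on $B(f)$ to make it feasible. This changes each variable by at most $2\epsilon(f)$, which is at most $\beta/4$ for large $K$. Thus $X_0\ge\beta$, and $X_i\ge\beta/2$ for every $i\in[n]$.

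Now draw the sample. It meets $B(f)$ with probability at most $N\epsilon(f)\le1/4$. By Hoeffding's inequality, the probability that some $f_i$ fails to have strictly smaller empirical error than $u_i$ is at most $n\exp(-N\beta^2/8)$. This is at most $1/4$ when $N\ge\lambda^3$ and $K$ is large. Outside these two events, $f$ is the unique solution of Step I. The output is then $h$, whose excess error is at least $X_0\ge\beta$. □

For fixed $n$ and $D=1$, the framework therefore needs $K^e$ samples, up to powers of $\log K$, before it guarantees this accuracy. When every agent must be assigned, that is as many samples as there are profiles.

## 7 CONCLUSION AND OPEN QUESTIONS

The linear dependence on the type space in [1] rests on the freedom to cancel nearly everyone. For a fixed number of agents, we have determined the worst-case exponent that replaces it under every cap on cancellations, in settings with and without money. Several questions remain.

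- Our polylogarithmic gap has degree quadratic in $n$, and for $2\le s\le n-2$ the distances we obtain are inverse polylogarithmic. Does the exponent $n-s+1$ persist at constant accuracy?
- The hard markets use specially designed types and more items than agents. What is the exponent when $m=n$, or when all strict rankings are equally likely?
- The lower bound covers deterministic mechanisms and their mixtures. How much better can mechanisms do if they need only be truthful in expectation?
- Theorem 10(b) concerns the two-step framework. A learner that checks its whole class at all $K^n$ profiles needs no samples to ensure feasibility. Which classes admit a much cheaper certificate?
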